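# Universal Risk Levels for the Covering E Model of Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Kirby replace the total chance constraints of an $n$-period model by conditional ones whose probability levels depend on the past, and they ask how these levels can be determined from the distributions. An exact replacement is in general impossible. It is shown here that for covering models, whose constraint matrices are constant and nonnegative, a single choice of levels is an approximate replacement for all matrices at once.

Any decision rule that violates each constraint with probability at most $\epsilon\le 1/4$ can be raised to satisfy the conditional constraints, with no expected activity growing by more than a given fraction $\delta\le1$. Conversely, the conditional constraints hold each probability of violation to at most $C_n m\epsilon\,(\delta^{-1}\log(1/\epsilon))^{n-1}$, where $m$ is the largest number of constraints in a period. The distribution is arbitrary.

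For fixed $n\ge2$ and $0<\delta<1$, the order $m\epsilon\log^{n-1}(1/\epsilon)$ is best possible in the worst case as $\epsilon\to0$, even if only optimal costs are to be preserved within the factor $1+\delta$. For one constraint the leading constant is found in the limit of a large cost tolerance. Two examples close the paper.

## 1. INTRODUCTION

Consider a refinery that must choose its production $X_j\ge0$ for period $j$ before the sales of that period are known. If $b_j$ denotes cumulative sales less the initial stock, a simple form of the heating-oil problem of Charnes, Cooper, and Symonds$^{1}$ is

minimize
$$E(c_1X_1+\dots+c_nX_n)$$
subject to
$$P(X_1+\dots+X_j\ge b_j)\ge1-\epsilon,\qquad j=1,\dots,n. \tag{1}$$

These are *total* constraints. They average over all histories, so they do not tell the manager what is required after the history that actually occurred. Charnes and Kirby$^{2}$ pass to *conditional* constraints,
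$$P(X_1+\dots+X_j\ge b_j\mid\text{past})\ge\bar\alpha_j, \tag{2}$$
in which the level $\bar\alpha_j$ is itself a function of the past. Constraint 2 is a linear inequality whose right-hand side is a conditional fractile point. In their relation 11 they postulate levels that make the two kinds of constraint equivalent. They leave open the problem of finding these levels from $\epsilon$ and the distribution functions.

Exact equivalence cannot hold in general, since constraints 2 define a convex set of rules and constraints 1 need not. If the matrix and the costs are known, one can solve the total problem and read suitable levels off its solution. But the data named in the question include neither the matrix nor the objective. Taken as it stands, the question is whether a customer who knows only the law of demand can write a service requirement for every history that is nearly efficient for every supplier.

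For covering models the answer is yes, at the price of a larger risk. Theorem 1 constructs levels that raise expected activities by at most a fraction $\delta$ and multiply the risk of a constraint of period $j$ by at most
$$C_n\,m_j\left(\frac{\log(1/\epsilon)}{\delta}\right)^{j-1},$$
where $m_j$ is the number of constraints in that period. The bound does not involve the number of activities, the sizes of the coefficients, or the distribution. Theorem 2 shows that for $j=n\ge2$ none of the exponents of $m_j$, $\log(1/\epsilon)$, and $1/\delta$ can be lowered. Theorem 3 gives sharper bounds for one constraint.

These results concern existence, and they are informative when $n$ is fixed and $\epsilon$ is small. No efficient method of computing the levels is claimed.

## 2. TOTAL AND CONDITIONAL CONSTRAINTS IN EARLIER WORK

Eisner, Kaplan, and Soden$^{3}$ separated the several readings of the probability operator in the E model. Walkup and Wets$^{4}$ showed that piecewise linearity of optimal rules does not extend to three stages; see also Garstka and Wets.$^{5}$ Nothing below depends on piecewise linearity.

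The allocation of risk has since been treated mainly as part of the solution of one given problem. This is so in stochastic control, for example in Pilipovsky and Tsiotras,$^{6}$ and in Swamy's$^{7}$ approximation schemes for two-stage problems.

Xie and Ahmed$^{8}$ approximate cost and risk simultaneously in covering problems by scaling the solution of a convex relaxation. Their device applies here as well. If $Y\ge0$ and $P(b>Y)\le\epsilon$, then
$$E[(1-Y/b)^+;\ b>0]\le\epsilon.$$
This convex constraint in turn gives $P(b>(1+\delta)Y)\le(1+1/\delta)\epsilon$. It still averages over histories, however. Theorems 2 and 3 show that no such constant bound is possible for constraints of type 2.

Iancu, Petrik, and Subramanian$^{9}$ ask a related question for coherent risk measures, namely how closely a static measure can be matched by a composition of conditional ones. The search for one solution that serves many objectives is familiar from Goel and Meyerson.$^{10}$

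Two known devices are used in the proofs. Geometric grids of objectives come from multiobjective approximation, as in Papadimitriou and Yannakakis$^{11}$ and Diakonikolas and Yannakakis.$^{12}$ Repeated improvement of a bounded potential is the method of the weak regularity lemma of Frieze and Kannan.$^{13}$ A grid over whole matrices would give a power of the logarithm that grows with the number of constraints. The main work below is to avoid this by choosing each level separately and then repairing all the constraints together.

## 3. THE $n$-PERIOD COVERING E MODEL

The total problem is

minimize
$$E\sum_{j=1}^n c_j^{T}X_j$$
subject to
$$P\big((AX)_{ji}\ge b_{ji}\big)\ge1-\epsilon,\qquad i=1,\dots,m_j,\quad j=1,\dots,n, \tag{3}$$

where $(AX)_j=A_{j1}X_1+\dots+A_{jj}X_j$. The following assumptions are made.

(a) The information available when $X_j$ is chosen is a $\sigma$-field $\mathcal F_j$. These fields increase with $j$, and $\mathcal F_1$ is trivial.

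(b) The $b_{ji}$ are arbitrary real random variables. Together with the $\mathcal F_j$ they are called the *data*.

(c) A *rule* is a sequence of nonnegative integrable vectors $X_j$, with $X_j$ measurable with respect to $\mathcal F_j$.

(d) The matrices $A_{jk}$ are constant and nonnegative and have any finite number of columns. Unless otherwise stated, the $c_j$ are constant and nonnegative.

A *level* for row $(j,i)$ is an $\mathcal F_j$-measurable variable $\bar\alpha_{ji}$ with values in $[0,1]$. The conditional problem has the objective of problem 3 and the constraints
$$P\big((AX)_{ji}\ge b_{ji}\mid\mathcal F_j\big)\ge\bar\alpha_{ji}. \tag{4}$$
The *risk* of a level is $E(1-\bar\alpha_{ji})$. A rule that satisfies constraints 4 violates each row with probability at most the risk of its level.

**Definition.** Levels are *$\delta$-universal* for given data and $\epsilon$ if the following holds for every matrix $A$. Whenever a rule $X$ satisfies constraints 3, some rule $X'\ge X$ satisfies constraints 4 and has $EX'\le(1+\delta)EX$ in every component.

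Levels are *$L$-accurate* if, for every $A$ and $c$, the optimal value of the conditional problem is at most $L$ times that of problem 3.

Optimal values are understood as infima. Levels that are $\delta$-universal are also $(1+\delta)$-accurate. Relations between random variables hold almost surely, and $C_n$ denotes a constant depending only on $n$.

## 4. THRESHOLDS FOR A SINGLE ROW

In this section and the next there are $p\ge2$ periods. A *plan* is a scalar rule $x=(x_1,\dots,x_p)$. Write $Y_k=x_1+\dots+x_k$, call $Y_p$ the *output* of the plan, and put $\mu(x)=(Ex_2,\dots,Ex_p)$. A *threshold* is a bounded, nonnegative, $\mathcal F_p$-measurable variable $q$.

Let $\mathbb D=\{2^r:r\in\mathbb Z\}$. For prices $\lambda_j\in\mathbb D$ and $h\ge0$ define
$$g_{p-1}(h)=\lambda_pP(q>h\mid\mathcal F_{p-1}),\qquad g_{k-1}(h)=E[\min(\lambda_k,g_k(h))\mid\mathcal F_{k-1}],$$
$$G_k(y)=\int_y^\infty g_k(h)\,dh .$$
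One may think of $g_k(h)$ as the expected cost of the unit at height $h$, if it is needed only when $q>h$ and is bought at the best time after period $k$.

The function $g_k$ depends on $\lambda=(\lambda_{k+1},\dots,\lambda_p)$. It is homogeneous of degree one in $\lambda$ and is at most $\min_{j>k}\lambda_j$. It increases with $q$, decreases with $h$, and vanishes for $h\ge\sup q$. Jointly measurable, monotone versions are fixed by taking right limits along rational $h$.

**Lemma 1.** If $q\le Y_p$, then for $1\le k<p$,
$$G_k(Y_k)\le\sum_{j>k}\lambda_jE[x_j\mid\mathcal F_k].$$

*Proof.* For $k=p-1$ the left side equals $\lambda_pE[(q-Y_{p-1})^+\mid\mathcal F_{p-1}]$, and $(q-Y_{p-1})^+\le x_p$. For the inductive step, split the integral at $Y_k$:
$$G_{k-1}(Y_{k-1})=E\Big[\int_{Y_{k-1}}^\infty\min(\lambda_k,g_k)\,dh\ \Big|\ \mathcal F_{k-1}\Big]\le E[\lambda_kx_k+G_k(Y_k)\mid\mathcal F_{k-1}].\qquad∎$$

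Now let $q$ be any threshold and $x$ any plan. Put $q'=\min(q,Y_p)$, and let primes mark the functions formed from $q'$. For $\mathcal F_k$-measurable $y\ge0$ and $u=(u_{k+1},\dots,u_p)>0$, define the *defect*
$$\Gamma_k(y,u)=\sum_{\lambda\in\mathbb D^{p-k},\ \lambda_p=1}\frac{G_k(y)-G_k'(y)}{\lambda\cdot u}. \tag{5}$$
Every term is nonnegative. The defect measures the part of $q$ that the plan misses, relative to a budget $u$, summed over all price ratios. In particular,
$$\Gamma_{p-1}(y,u)=E[(q-\max(y,Y_p))^+\mid\mathcal F_{p-1}]/u_p. \tag{6}$$

**Lemma 2.** Let $0<\sigma\le s/2$ and $0<\kappa\le1$. Let $\mathcal P$ be any family of plans with $Ex_j\ge\sigma$ for $j\ge2$. There is a threshold $q$ such that
$$\Gamma_1(x_1,\mu(x))\le\kappa\qquad\text{for every }x\in\mathcal P,$$
and $q$ is the minimum of $s$ and the outputs of at most $C_p\kappa^{-1}\log^{p-1}(s/\sigma)$ plans of $\mathcal P$.

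*Proof.* Let $\mathcal L$ consist of those $\lambda\in\mathbb D^{p-1}$ for which some $x\in\mathcal P$ has $\lambda\cdot\mu(x)\le1$. Let $a_\lambda$ be the infimum of $x_1$ over such plans, and let $\underline\lambda$ be the least coordinate of $\lambda$.

Every coordinate of a member of $\mathcal L$ is at most $\lambda^*$, the largest element of $\mathbb D$ not exceeding $1/\sigma$. At most $(p-1)(r+1)^{p-2}$ members have $\underline\lambda=2^{-r}\lambda^*$. Hence
$$\Lambda:=\sum_{\lambda\in\mathcal L}\min(1,s\underline\lambda)\le\sum_{r\ge0}(p-1)(r+1)^{p-2}\min(1,2^{-r}s/\sigma)\le C_p\log^{p-1}(s/\sigma).$$

Define the potential
$$\Psi(q)=\sum_{\lambda\in\mathcal L}G_1(a_\lambda),$$
each term being computed at its own prices. For each $\lambda\in\mathcal L$ with $s\underline\lambda>1$, choose a plan of $\mathcal P$ with $\lambda\cdot\mu(x)\le1$ and $x_1\le a_\lambda+1/\underline\lambda$. At most $\Lambda$ plans are chosen. Begin with $q$ equal to the minimum of $s$ and their outputs.

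For each of these $\lambda$, Lemma 1 gives
$$G_1(a_\lambda)\le\underline\lambda\,(x_1-a_\lambda)+G_1(x_1)\le2 .$$
For the remaining $\lambda$ one has $G_1(a_\lambda)\le s\underline\lambda$. Thus initially $\Psi(q)\le2\Lambda$.

Suppose that some $x\in\mathcal P$ has defect greater than $\kappa$ against the current $q$. Each price vector in Eq 5 has exactly one multiple $\lambda$ by a power of two with $1/2<\lambda\cdot\mu(x)\le1$. These multiples are distinct, belong to $\mathcal L$, and have $a_\lambda\le x_1$. Homogeneity and $g_1\ge g_1'$ therefore give
$$\kappa<\Gamma_1(x_1,\mu(x))\le2\big(\Psi(q)-\Psi(q')\big).$$
Replace $q$ by $q'$. Since $\Psi\ge0$, this can be done at most $4\Lambda/\kappa$ times. The final threshold has the required properties. ∎

## 5. REPAIR OF SEVERAL ROWS AT ONCE

A rule with small defect will be raised period by period. At each step a multiple $t$ of the current budget is bought, and the same multiple is added to the budgets of later periods. The next lemma shows that the remaining defect falls in proportion to $1/t$. Because its variable $Z$ does not depend on $t$, one value of $t$ can serve many rows.

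**Lemma 3.** Let $2\le k<p$, and let $y\ge Y_{k-1}$ and $u=(u_k,\dots,u_p)>0$ be $\mathcal F_{k-1}$-measurable. There is an $\mathcal F_k$-measurable $Z\ge0$ with
$$E[Z\mid\mathcal F_{k-1}]\le2\Gamma_{k-1}(y,u)$$
and the following property. If $t>3Z$ is finite and $\mathcal F_k$-measurable, and
$$y^+=y+x_k+tu_k,\qquad u_j^+=E[x_j\mid\mathcal F_k]+tu_j\quad(j>k),$$
then $\Gamma_k(y^+,u^+)\le3Z/t$.

*Proof.* Fix $\lambda=(\lambda_{k+1},\dots,\lambda_p)$ with $\lambda_p=1$. Write $g=g_k$, $g'=g_k'$, and $R=\sum_{j>k}\lambda_ju_j$. Put
$$Z_\lambda=\int_y^\infty\frac{g-g'}{gu_k+R}\,dh,\qquad Z=\sum_\lambda Z_\lambda .$$
Where $g>0$, the interval $[g,2g)$ contains an element of $\mathbb D$. The term for this element alone shows that
$$\frac{g-g'}{gu_k+R}\le2\sum_{\lambda_k\in\mathbb D}\frac{\min(\lambda_k,g)-\min(\lambda_k,g')}{\lambda_ku_k+R}.$$
The denominators on the right are $\mathcal F_{k-1}$-measurable. Integration over $h\ge y$, conditional expectation, and summation over $\lambda$ give the first assertion.

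For the second, put $\tau=tu_k$, $D=\lambda\cdot u^+$, and $\gamma=g(y^+)$. Since $D\ge tR$,
$$\frac{Z_\lambda}{t}\ge\int_y^\infty\frac{g-g'}{g\tau+D}\,dh. \tag{7}$$

Suppose that $\gamma\tau>2D$. The interval $I=[y^+-\tau,y^+]$ lies above both $y$ and $Y_k$, and $g\ge\gamma$ on $I$. On $I$ the integrand in Eq 7 is therefore at least
$$\frac{2}{3\tau}\Big(1-\frac{g'}{\gamma}\Big).$$
Lemma 1, applied to $q'$, gives $\int_Ig'\,dh\le G_k'(Y_k)\le D<\gamma\tau/2$. Hence $Z_\lambda/t\ge1/3$, contrary to $t>3Z$.

Consequently $\gamma\tau\le2D$. For $h\ge y^+$ the denominator in Eq 7 is then at most $3D$, so
$$\frac{Z_\lambda}{t}\ge\frac{G_k(y^+)-G'_k(y^+)}{3D}.$$
Summation over $\lambda$ completes the proof. ∎

**Lemma 4.** Let $0<\theta\le1/14$, and let $X_2,\dots,X_p$ be vectors as in assumption c. For each of finitely many indices $i$, let $q^i$ be a threshold and let $x^i$ be a plan such that
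$$x_k^i=a_k^i\cdot X_k,\qquad Ex_k^i>0\qquad(k\ge2),$$
with constant vectors $a_k^i\ge0$. Suppose that
$$\sum_i\Gamma_1^i(x_1^i,\mu(x^i))\le\theta^{p-1}.$$
Then there are $\mathcal F_k$-measurable vectors $W_k\ge0$ with $EW_k\le14\theta\,EX_k$ such that
$$x_1^i+\sum_{k=2}^pa_k^i\cdot(X_k+W_k)\ge q^i\qquad\text{for all }i.$$

*Proof.* We choose $\mathcal F_k$-measurable scalars $t_k\ge0$ with $E[t_k\mid\mathcal F_{k-1}]\le7\theta$, and define
$$U_{1j}=EX_j,\qquad W_k=t_kU_{k-1,k},\qquad U_{kj}=E[X_j\mid\mathcal F_k]+t_kU_{k-1,j}\quad(j>k).$$
For any such choice $EU_{kj}\le EX_j+\tfrac12EU_{k-1,j}$. It follows that $EU_{kj}\le2EX_j$ and $EW_k\le14\theta\,EX_k$.

Write
$$y_k^i=x_1^i+\sum_{j=2}^ka_j^i\cdot(X_j+W_j),\qquad u_k^i=(a_j^i\cdot U_{kj})_{j>k}.$$
The $t_k$ are chosen so that, for $k<p$, the $u_k^i$ are positive and
$$\sum_i\Gamma_k^i(y_k^i,u_k^i)\le\theta^{p-k}. \tag{8}$$

For $k=1$ this is the hypothesis. Given it for $k-1$, take the variables $Z^i$ of Lemma 3 and set
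$$t_k=\theta+3\theta^{k-p}\sum_iZ^i .$$
Then $E[t_k\mid\mathcal F_{k-1}]\le\theta+6\theta$, and $t_k>3Z^i$ for every $i$. Lemma 3 gives Eq 8 for $k$. Positivity is preserved because $t_k>0$.

In the last period set
$$t_p=\sum_i\frac{\big(q^i-\max(y^i_{p-1},Y^i_p)\big)^+}{a_p^i\cdot U_{p-1,p}} .$$
By Eqs 6 and 8, $E[t_p\mid\mathcal F_{p-1}]\le\theta$. Since $y^i_{p-1}+x^i_p\ge\max(y^i_{p-1},Y^i_p)$, the addition of $W_p$ brings row $i$ up to $q^i$. ∎

## 6. UNIVERSAL LEVELS

### Theorem 1

Let $0<\epsilon\le1/4$ and $0<\delta\le1$. For any data there are $\delta$-universal levels with
$$E(1-\bar\alpha_{ji})\le C_n\,m_j\,\epsilon\left(\frac{\log(1/\epsilon)}{\delta}\right)^{j-1}\qquad\text{for all }j,i. \tag{9}$$

*Proof.* In period 1 take $\bar\alpha_{1i}=1-\epsilon$. If $\delta<\epsilon$, the levels of all later periods may be taken to be zero, since the right side of Eq 9 is then at least 1. Assume therefore that $\delta\ge\epsilon$, and put $\theta=\delta/(28\cdot2^n)$.

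*Choice of the levels.* Consider a row of period $j\ge2$ with right-hand side $b$. Let $s$ be the least nonnegative number with $P(b>s)\le2\epsilon$. If $s=0$, put $q=0$. Otherwise $P(b\ge s)\ge2\epsilon$, and we put
$$\sigma=\delta\epsilon^2s/(2n).$$

For each nonempty $J\subseteq\{2,\dots,j\}$, keep only period 1 and the periods of $J$, so that $p=|J|+1$. Let $\mathcal P_J$ consist of all plans on these periods that have mean at least $\sigma$ in each period of $J$ and satisfy $P(b>Y_p)\le2\epsilon$. Lemma 2, with $\kappa=\theta^{p-1}/m_j$, supplies a threshold $q_J$. Put $q=\min_Jq_J$.

In either case define
$$\bar\alpha=P(b\le q\mid\mathcal F_j).$$
Neither $A$ nor $c$ has been used. The risk of this level is $P(b>q)$. Each variable in the minimum defining $q$ is exceeded by $b$ with probability at most $2\epsilon$. The count in Lemma 2, together with $s/\sigma\le2n/\epsilon^3$, now gives Eq 9.

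*Universality.* Let $A$ be given and let $X$ satisfy constraints 3. It suffices to raise every row of the periods $j\ge2$ to its threshold $q$. Rows with $s=0$ need nothing.

For a row of period $j$ with $s>0$, let $x_k$ be the contribution of $X_k$ to that row, and let $Y=x_1+\dots+x_j$. Then
$$P(Y\ge s)\ge P(b\ge s)-P(b>Y)\ge\epsilon,$$
so $EY\ge\epsilon s$. Adding the constant rule $(\delta/2)EX$ therefore increases this row by at least $\xi=\delta\epsilon s/2$.

Let $J=\{k:2\le k\le j,\ Ex_k\ge\sigma\}$. The sum of the other $x_k$ with $k\ge2$ has mean at most $n\sigma=\epsilon\xi$. It thus exceeds $\xi$ with probability at most $\epsilon$. Hence the plan
$$\big(x_1+\xi,\ (x_k)_{k\in J}\big)$$
falls short of $b$ with probability at most $2\epsilon$. If $J$ is empty, then $x_1+\xi\ge s\ge q$, and nothing more is needed. Otherwise the plan belongs to $\mathcal P_J$, and its defect against $q_J$ is at most $\theta^{|J|}/m_j$.

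Group these remaining rows by the pair $(j,J)$. There are fewer than $2^n$ groups, and a group has at most $m_j$ rows, so Lemma 4 applies to each. Let $X'$ be the sum of $X$, the constant rule $(\delta/2)EX$, and the additions $W$ for all groups. Since $A\ge0$, the additions for one group do not harm another. Every row reaches its threshold, and
$$EX'\le(1+\delta/2+2^n\cdot14\theta)\,EX=(1+\delta)EX.\qquad∎$$

**Corollary 1.** Let $T(\epsilon)$ be the optimal value of problem 3. Let $V$ be that of the conditional problem with the levels of Theorem 1, and let $\epsilon'$ be the largest risk of these levels. For all $A\ge0$ and $c\ge0$,
$$T(\epsilon')\le V\le(1+\delta)T(\epsilon).$$
If the costs are random and satisfy $c^0\le c\le Kc^0$ for a constant vector $c^0\ge0$, the same holds with $1+K\delta$ in place of $1+\delta$.

*Proof.* The first inequality follows by taking expectations in constraints 4. For the second,
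$$E\,c^T(X'-X)\le K\delta\,(c^0)^TEX\le K\delta\,E\,c^TX,$$
and constant costs are the case $K=1$. ∎

## 7. LOWER BOUNDS FOR THE RISK

The data constructed here have many histories, each of which is the expensive one for some supplier.

Let $n\ge2$. Fix positive integers $m,N,\ell$ and a number $0<\eta\le1/2$. Put
$$\beta=(n+1)^{n-1},\qquad B=2\beta N^{n-1}/\eta,$$
and suppose that $m\epsilon\le B^{-\ell}$.

*Types.* Let $r$ be the least positive integer with $B^r\ge N\ell^{n-1}$. Consider the integer vectors $v$ with $v_1=0$ and $r\le v_2<\dots<v_n\le\ell$. Keep those whose coordinate sum has the most frequent residue $\nu$ modulo $n$. Each determines a *type* $w\in\mathbb Z^n$ by
$$w_j=\frac{v_1+\dots+v_n-\nu}{n}-v_j .$$
All types have the same coordinate sum, and $w_1-w_j=v_j$. Since $r=O(\log\ell)$, their number $M\le\ell^{n-1}$ satisfies
$$M\ge\frac1n\binom{\ell-r+1}{n-1}=(1-o(1))\frac{\ell^{n-1}}{n!}\qquad(\ell\to\infty). \tag{10}$$

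*Information.* The only *node* of period 1 is the whole sample space. Each type has $N$ nodes of period 2, and all these events are disjoint. For $2\le j<n$, each node of period $j$ contains $N$ disjoint nodes of period $j+1$ of the same type. A node of period $j$ and type $w$ has probability $B^{w_j-w_1}$. There is room for these events because $MNB^{-r}\le1$ and $N\le B$.

The nodes of period $n$ are called *leaves*. Each leaf is divided into $m$ equally likely *cells*, numbered $1,\dots,m$. The field $\mathcal F_j$ is generated by the nodes of periods up to $j$, and $\mathcal F_n$ contains the cells as well. If the information is to come from past right-hand sides, as it does for Charnes and Kirby, it can be carried by negative variables $b_1,\dots,b_{n-1}$, whose constraints always hold.

*Requirements.* Mark an event of probability $\epsilon$ inside each cell. There are $m$ rows in period $n$. Their right-hand sides equal $H_w=B^{w_1}$ on the marked events of type $w$ and are zero elsewhere.

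A row is *waived* in a cell if its conditional constraint there is satisfied by a left side of zero. Each waiver adds at least $\epsilon$ to the risk of the row. In a cell of type $w$ where the row is not waived, its left side must be at least $H_w$.

**Lemma 5.** Fix a type $w$, put $c_j=B^{-w_j}$, and call $\sum_jc_jEx_j$ the cost of a plan $x$.

(i) For any leaf $F$ of type $w$, every plan costs at least $E[Y_n\mid F]/H_w$.

(ii) Some plan $z$ of cost at most $\eta$ has output at least $H_{w'}$ on every leaf of every type $w'\ne w$, and output at most $\eta H_w$ on the leaves of type $w$.

*Proof.* The node of period $j$ containing $F$ has probability $1/(c_jH_w)$. For $j<n$ the variable $x_j$ is constant on this node. Thus $c_jEx_j\ge E[x_j\mid F]/H_w$ for every $j\le n$, which gives (i).

For $w'\ne w$, equality of the coordinate sums gives $\min_j(w'_j-w_j)=-d$ with $d\ge1$. Choose a period $j$ attaining the minimum, and buy $H_{w'}$ units on every node of that period and type. This costs at most $N^{n-1}B^{-d}$.

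The numbers $w'_j-w_j+d$ are nonnegative integers with sum $nd$. Hence at most $(nd+1)^{n-1}\le\beta^d$ types have a given $d$, and the total cost is at most
$$N^{n-1}\sum_{d\ge1}(\beta/B)^d\le\eta .$$
On a leaf of type $w$ the output is just $z_1$, and $z_1\le\eta/c_1=\eta H_w$. ∎

### Theorem 2

Let $n\ge2$ and $m\ge1$. In each of the following statements $\epsilon$ is sufficiently small in terms of the other parameters, and the sample space is finite.

(a) Let $0<\delta\le1/(5n)$. There are data with $m$ rows in period $n$ for which any $\delta$-universal levels give some row a risk of at least
$$\frac{m\epsilon}{C_n}\left(\frac{\log(1/\epsilon)}{\delta\log(1/\delta)}\right)^{n-1}.$$

(b) Let $1<L<2$. There are data with $2m$ rows in period $n$ for which any $L$-accurate levels give some row a risk of at least
$$\frac{m\epsilon}{C_{n,L}}\log^{n-1}(1/\epsilon),$$
where $C_{n,L}$ depends only on $n$ and $L$.

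*Proof.* For (a) take $\eta=1/2$ and $N=\lfloor1/(5n\delta)\rfloor$. For (b) take $N=1$ and choose $\eta$ with $2-\eta>L(1+2\eta)$. In both cases let $\ell=\lfloor\frac12\log_B(1/\epsilon)\rfloor$, so that every cell has probability at least $\sqrt\epsilon/m$.

By Eq 10 it suffices to find a row with risk at least $\eta m\epsilon MN^{n-1}$. Suppose there is none. There are $mMN^{n-1}$ cells, so each row is waived in less than a fraction $\eta$ of them. Average over the leaves and the cyclic shifts of $\{1,\dots,m\}$. This yields a leaf $F$ and a shift $\pi$ such that row $\pi(i)$ is waived in cell $i$ of $F$ for fewer than $\eta m$ indices $i$. Let $w$ be the type of $F$, and take $c_j$ and $z$ from Lemma 5.

(a) Give every period a *full* column, which supplies one unit to every row of period $n$. Give period $n$ a further $m$ columns, of which the $i$th supplies one unit to each of these rows except $\pi(i)$. Price all columns of period $j$ at $c_j$. Let $X$ be the sum of three parts:

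- the plan $z$, bought in the full columns;
- for each $j\ge2$, $H_w$ units of the full column on each of the $N-1$ siblings of type $w$ of the period-$j$ node containing $F$;
- $H_w$ units of column $i$ in cell $i$ of $F$.

Row $\pi(i)$ can fail only on the marked event in cell $i$ of $F$, so $X$ satisfies constraints 3. Its cost is at most
$$\tfrac12+(n-1)(N-1)+1\le nN.$$

In cell $i$ of $F$, row $\pi(i)$ receives at most $H_w/2$. Any $X'\ge X$ that satisfies constraints 4 must therefore add a total quantity of at least $H_w/2$ in at least half the cells of $F$. By Lemma 5(i) the addition costs at least $1/4$. Universality allows at most $\delta nN\le1/5$, a contradiction.

(b) Here the data include $m$ further rows, called *markers*. The right-hand side of marker $i$ is $H_{w'}$ throughout cell $i$ of each leaf of each type $w'$, and is zero elsewhere. Waiving a marker in one of its cells would give it risk at least $\sqrt\epsilon/m$. For small $\epsilon$ this exceeds $\eta m\epsilon M$, so no marker is waived in any of its cells.

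Give each period $j$ a full column, serving all $2m$ rows, at price $2c_j$. Give period $n$ a further $m$ columns at price $c_n$. The $i$th supplies one unit to marker $i$ and to every original row except $\pi(i)$. Buy $z$ in the full columns, and buy $H_w$ units of column $i$ in cell $i$ of $F$. This rule satisfies constraints 3 and costs at most $1+2\eta$.

Now take any rule satisfying constraints 4, and let $x_j$ be its expenditure in period $j$ divided by $c_j$. What a column of period $j$ supplies to marker $i$ and row $\pi(i)$ together is at most its price divided by $c_j$. The plan $x$ therefore has output at least $H_w$ in every cell of $F$, and at least $2H_w$ in each cell $i$ where row $\pi(i)$ is not waived. By Lemma 5(i) it costs at least $2-\eta$. This contradicts $L$-accuracy. ∎

Theorem 2(a) differs from Theorem 1 by a factor of order $\log^{n-1}(1/\delta)$. That gap is not closed here.

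## 8. THE SPECIAL CASE OF ONE CONSTRAINT

Suppose that only one row, belonging to period $n$, can have a positive right-hand side $b$. For such data take the infimum of the risks of $L$-accurate levels for this row and divide it by $\epsilon$. Let $K_n(L,\epsilon)$ be the supremum of the result over all such data.

### Theorem 3

Fix $n\ge2$ and $L>1$, and let $\beta=(n+1)^{n-1}$. As $\epsilon\to0$,
$$\frac{1-o(1)}{n!}\left(\frac{\log(1/\epsilon)}{\log(4\beta L)}\right)^{n-1}\le K_n(L,\epsilon)\le\frac{1+o(1)}{n!}\left(\frac{\log(1/\epsilon)}{\log L}\right)^{n-1}.$$

In particular, no fixed tolerance in cost removes the power of the logarithm. The ratio of the two leading constants tends to 1 as $L\to\infty$.

*Proof. Lower bound.* Use the data of Section 7 with $m=N=1$ and $\eta=1/(2L)$, so that $B=4\beta L$. Take $\ell=\lfloor\log_B(1/\epsilon)\rfloor$. Suppose the row is not waived on the leaf of some type $w$. At the prices of Lemma 5, the conditional problem then has value at least 1, while the plan $z$ satisfies constraint 3 at cost at most $1/(2L)$. Thus $L$-accurate levels waive all $M$ leaves, and Eq 10 gives the bound.

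*Upper bound.* If $P(b>0)\le\epsilon$, the level $P(b\le0\mid\mathcal F_n)$ suffices. Assume the contrary.

With one row, only the least cost $c_j\in[0,\infty]$ of supplying a unit in period $j$ matters. A purchase can always be postponed, so replacing $c_j$ by $\min_{k\ge j}c_k$ changes neither optimal value. We may therefore assume $c_1\le\dots\le c_n$. Write $T(c)$ for the value of problem 3. It is positive and finite when all prices are, because $P(b>h)>\epsilon$ for some $h>0$.

Fix $1<L'<L$, and put
$$\rho=\epsilon/\log(1/\epsilon),\qquad \ell=\log_{L'}(1/\rho).$$
Consider the integer vectors $w$ with sum zero and $w_1\le\dots\le w_n\le w_1+\ell+1$. Such a vector is determined by the differences $w_j-w_1$, whose sum must be divisible by $n$. Hence there are $(1+o(1))\ell^{n-1}/n!$ of them.

For each $w$, set $c^w_j=(L')^{w_j}$ and choose a plan that satisfies constraint 3 and costs at most $(L/L')T(c^w)$ at these prices. Let $q$ be the minimum, over the chosen plans and over $k=1,\dots,n$, of
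$$Y_k+E(Y_n-Y_k)/\rho .$$
Take $\bar\alpha=P(b\le q\mid\mathcal F_n)$. By Markov's inequality, each plan contributes at most $\epsilon+n\rho=(1+o(1))\epsilon$ to the risk.

It remains to check accuracy. If $c_1=0$, the bounded variable $q$ can be supplied free of charge. If $c_1=\infty$, then $T(c)=\infty$. Otherwise put
$$\bar c_j=\min(c_j,c_1/\rho),\qquad v_j=\log_{L'}\bar c_j .$$
Follow the vector $(\lfloor v_j+t\rfloor)_j$ as the real number $t$ increases. When several coordinates jump together, raise them one at a time, the last first. The vector stays nondecreasing in $j$, and its sum passes through zero. At that moment it is one of the vectors $w$ above, and $0\le v_j+t-w_j\le1$ for all $j$.

A multiple of $\bar c$ thus lies between $c^w$ and $L'c^w$. At prices $\bar c$, the plan chosen for $w$ consequently costs at most $LT(\bar c)\le LT(c)$.

Let $k$ be the last period with $c_k=\bar c_k$. Follow this plan through period $k$, buy nothing afterward, and buy an extra $E(Y_n-Y_k)/\rho$ units in period 1. The resulting output is at least $q$. Its cost at prices $c$ equals that of the chosen plan at prices $\bar c$, since $\bar c_j=c_1/\rho$ for $j>k$. The level is therefore $L$-accurate. Letting $L'$ increase to $L$ gives the stated bound. ∎

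## 9. EXAMPLES

Both examples have two periods and one constraint. The first shows in small numbers why the right levels depend on the costs. The second shows why the coefficients were required to be nonnegative.

### Example 1

minimize
$$c_1X_1+c_2EX_2$$
subject to
$$P(X_1+X_2\ge b)\ge1-10^{-6},\qquad X_1,X_2\ge0 .$$

Before period 2, at most one of three warnings is received. Warning $k$ has probability $10^{-2k}$, for $k=1,2,3$. Within the event of warning $k$, the demand $b$ equals $10^k$ on a set of probability $10^{-6}$. Elsewhere the demand is zero. The total constraint permits any one warning to be ignored, but not two.

At prices $c_1=10^{-k}$ and $c_2=10^k$, providing for warning $k$ costs 1 in either period. The smaller demands can be covered in period 1 and the larger ones in period 2, at a combined cost of at most $0.2$. Levels that are $L$-accurate with $L<5$ must therefore waive all three warnings, and their risk is at least $3\cdot10^{-6}$.

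Constant levels do badly here. After warning 3 the demand is certain, so every positive constant level requires it to be met. At the prices with $k=3$ this costs at least ten times the optimum of the total problem.

### Example 2

Let $1/\epsilon$ be an integer, and let a signal with $1/\epsilon$ equally likely values be observed before period 2. Consider the constraint
$$P(-X_2\ge-1)\ge1-\epsilon,\qquad X_2\ge0 .$$

It allows $X_2$ to equal an arbitrarily large number $H$ after any one value of the signal and zero after the others. If the level at that value is positive, the conditional constraint forces $X_2'\le1$ there. Then no such $X_2'$ dominates $X_2$, and even
$$E|X_2'-X_2|\ge(1-1/H)\,EX_2 .$$
To approximate all feasible rules within any relative error $\delta<1$, the levels must vanish at every value of the signal. Their risk is then 1. Thus Theorem 1 does not extend to matrices with negative entries.
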